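# Lower Bounds for Person-by-Person Optimal Remote Estimation of Self-Propelled Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Martins design remote estimators for a self-propelled particle (SPP) by alternating best responses, with person-by-person optimality as the goal. We show that their convergence analysis cannot be strengthened to a bound polynomial in the horizon. We construct a single SPP whose i.i.d. velocities take finitely many rational values. For every large horizon $N$, from suitably chosen initial estimates and with zero or exponentially small tolerance, the procedure performs $2^{\Omega(N)}$ iterations on it. For the same particle, predicting the output from the initial estimates is PSPACE-hard. When the velocity law, a mixture of point masses and uniform segments, is part of the input, it is CLS-hard to find an $\eta$-person-by-person optimal solution that is no worse than dead reckoning, with $\eta$ given in binary. These results use a constant transmission cost and assume that the later stages of the design are solved at least as well as by dead reckoning.

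## I. Introduction

A self-propelled particle has a position $p_k\in\mathbb R^2$ and a heading $\theta_k$. Its state $x_k=(p_k,\theta_k)$ obeys
$$\theta_{k+1}=\theta_k+\phi_k,\qquad p_{k+1}=p_k+v_k(\cos\theta_{k+1},\sin\theta_{k+1}).$$
We take the velocity pairs $(v_k,\phi_k)$ to be i.i.d. with law $\mu$. At each time $1,\dots,N$, a sensing unit sees the state and may send it to an estimator at cost $c$. If it stays silent, the estimate $\hat x_k$ incurs the distortion
$$d^2(x_k,\hat x_k)=|p_k-\hat p_k|^2+4-4\cos(\theta_k-\hat\theta_k).$$

Park and Martins [1] regard joint minimization of the total cost as intractable. They look instead for a *person-by-person optimal* solution, one that neither player can improve alone. Their procedure alternates best responses until an iteration gains at most a tolerance $\eta$. Their convergence theorem concerns subsequences of strictly non-degenerate iterates and gives no rate. We ask whether this procedure, or any other, reaches the weaker goal efficiently.

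### A. Outline of Main Results

The design in [1] consists of $N$ sub-problems, solved backwards in time. Our lower bounds concern Sub-problem 1. They hold whenever the others are solved at least as well as by *dead reckoning*, which extrapolates the most probable velocity.

1. There is one finitely supported law, independent of $N$, for which some initial estimates force $2^{\Omega(N)}$ iterations when $\eta\le 30^{-N}$. The iterates are strictly non-degenerate, and predicting the output is PSPACE-hard (Theorem III.4).
2. For a fixed finitely supported law and a fixed tie-breaking rule, $2^{O(N^3)}$ iterations always suffice (Proposition III.1). So the first bound is tight up to the power of $N$ in the exponent.
3. When the law is part of the input and may include uniform segments, finding an $\eta$-person-by-person optimal solution no worse than dead reckoning is CLS-hard (Theorem IV.1). The factor $1/\eta$ in the elementary iteration bound therefore cannot be replaced by a polynomial in $\log(1/\eta)$ by any efficient method, unless CLS is solvable in polynomial time.

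The construction uses the way an SPP turns heading errors into position errors. A rare turn puts the particle on the edge of the region where the sensing unit is silent. A second turn can keep it inside for a prescribed number of steps. Through the estimator's conditional means, this couples decisions made at different times, and we can choose the couplings.

Our laws are singular and our constants are very large. We make no claim about the Weibull and wrapped Cauchy model fitted in [1].

### B. Paper Organization

Section II states the problem and reviews earlier work. Section III bounds the number of iterations. Section IV treats arbitrary algorithms. The supporting results are proved in the Appendix.

## II. Problem Formulation

### A. Notation and Terminology

- We write $a^+=\max\{a,0\}$, and $\|\nu\|$ for the total mass of a measure $\nu$.
- Throughout, $\beta=1/5$. All our constructions have $c=125$.
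- CLS is the class of search problems $\mathrm{PPAD}\cap\mathrm{PLS}$; see [9].

### B. Problem Description

Sub-problem $k$ starts from a known state at time $k-1$. By invariance under rigid motions, it does not matter which. One chooses estimates $\hat x=(\hat x_k,\dots,\hat x_N)$ and a possibly randomized policy $P$, which decides from $j$ and $x_j$ whether to transmit. The cost is
$$J(P,\hat x)=\mathbb E\Big[\sum_{j=k}^{\tau-1}d^2(x_j,\hat x_j)+c'_\tau\Big].$$
Here $\tau$ is the first transmission time, with $\tau=N+1$ and $c'_{N+1}=0$ if there is none. Also $c'_N=c$, and for $j<N$, $c'_j$ is $c$ plus the cost of the solution adopted for Sub-problem $j+1$. Put $G(\hat x)=\min_PJ(P,\hat x)$.

We rewrite the dynamic program of [1]. Let $W_j^*$ be $c_j'$ minus the cost of the solution adopted for Sub-problem $j$. Put $W^*_{N+1}=0$ and $g_j=c-W^*_{j+1}$. The *advantage* of silence is
$$A_j(x)=g_j-d^2(x,\hat x_j)+\mathbb E\big[A_{j+1}^+(x_{j+1})\mid x_j=x\big],\qquad A_{N+1}=0.\tag{1}$$
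Then $G(\hat x)=c_k'-\mathbb EA_k^+(x_k)$. Call a decision *wrong* if it is silence where $A_j<0$ or transmission where $A_j>0$. Telescoping gives
$$J(P,\hat x)-G(\hat x)=\mathbb E\sum_{j=k}^{\min\{\tau,N\}}|A_j(x_j)|\,\mathbf 1\{\text{decision } j\text{ is wrong}\}.\tag{2}$$

**The procedure of [1].** Start from $\hat x^{(0)}$. In iteration $i$, choose a deterministic policy $P^{(i)}$ that makes no wrong decision against $\hat x^{(i-1)}$. Then choose $\hat x^{(i)}$ minimizing $J(P^{(i)},\cdot)$. If $G(\hat x^{(i-1)})-G(\hat x^{(i)})\le\eta$, stop and return $(P^{(i+1)},\hat x^{(i)})$.

**Definition II.1.** A strategy is an *$\eta$-best response* if its cost is within $\eta$ of the minimum, with the other strategy fixed. A solution is *$\eta$-person-by-person optimal* if both strategies are $\eta$-best responses.

**Definition II.2.** Suppose $\mu$ has a unique most probable pair. The *dead reckoning* estimates $x^\circ$ are the states obtained by repeating that pair. A solution is *competitive* if its cost is at most $G(x^\circ)$.

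Jointly optimal solutions are competitive, and so is the output of the procedure started from $x^\circ$. Some such requirement is needed in Section IV: for bounded velocities, distant estimates together with permanent transmission are always person-by-person optimal.

**Remark II.3.** The standing assumption of [1] gives every non-empty open set positive one-step probability. Our laws do not satisfy it, and neither does any other law, because $p_{k+1}-p_k$ is always parallel to the new heading. The procedure is well defined without it.

### C. Brief Survey of Related Work

Hajek, Mitzel and Yang [2] studied alternating optimization for paging and registration, and showed that it can end at a solution that is not jointly optimal. Molin and Hirche [3] used it for scalar remote estimation and proved convergence under symmetric unimodal noise. Under such assumptions the joint optimum has a threshold form [4], [5]. Global optimization of general finite teams is NP-hard [10]. We know of no earlier superpolynomial iteration bound, or hardness result for person-by-person optimality, in remote estimation.

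The closest lower bound is Vattani's [6] for Lloyd's method, which uses gadgets that repeatedly reset one another. Goles and Olivos [7] found exponential transients in symmetric threshold networks. Orponen [8] used such a network as a clock to simulate polynomial space. We borrow the ideas of resetting and clocking, and the use of decreasing weights to make symmetric interactions act in one direction [11]. Section IV reduces from a theorem of Fearnley, Goldberg, Hollender and Savani [9].

Our setting differs from those constructions in two respects.

1. We cannot choose data points or weights. Every interaction must come from one stationary velocity law.
2. In Theorem III.4 that law is fixed. The decreasing weights are supplied by the probability that silence lasts until a given time.

## III. Complexity of the Iterative Procedure

### A. Definitions and Preliminary Results

**Proposition III.1.** On Sub-problem 1 with $\eta>0$, the procedure performs at most $1+c_1'/\eta$ iterations. If $\mu$ consists of $m\ge2$ atoms, it terminates for every $\eta\ge0$. If, in addition, all ties are resolved in the same way, it performs at most $m^{O(N^3)}$ iterations.

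The proof is in Appendix A. For the lower bounds we make the procedure imitate a recursion on the time axis. Below, $D_0$ is a large absolute constant.

**Definition III.2.** A *lattice system* consists of the following rational data:

- an integer $D\ge D_0$;
- numbers $\kappa_1,\dots,\kappa_D$ with $|\kappa_\ell|\le D^{-8}$;
- a positive measure $\nu$ on $\mathbb R$ that is a finite sum of point masses and uniform densities on bounded intervals.

Put $\sigma(b)=\nu((-\infty,b])$ and
$$(Ku)_t=u_t+\sum_{\ell=1}^D\kappa_\ell\,(u_{t-\ell}+\beta^\ell u_{t+\ell}),\qquad u_t=0\text{ for }t\le0.$$
A sequence $u(0),u(1),\dots$ in $[0,\|\nu\|]^N$ is a *$\gamma$-orbit* if, for all $i$ and all $t\le N-5D$,
$$\sigma\big((Ku(i))_t-2\gamma\big)-\gamma\le u_t(i+1)\le\sigma\big((Ku(i))_t+2\gamma\big)+\gamma .$$
The last $5D$ entries are unconstrained.

**Proposition III.3 (Realization).** From a lattice system and a rational $\gamma\in(0,1)$, one can compute in polynomial time a number $\delta\in(0,10^{-3})$ and a law $\mu$ with rational data. This law is a mixture of point masses and uniform distributions on segments, and it is finitely supported if $\nu$ is. It has a unique most probable pair, and the following property.

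Take any $N$, any competitive solutions of Sub-problems $2,\dots,N$, and $0\le\eta\le\delta^425^{-N}$. Call estimates *near* if $d(\hat x_j,x_j^\circ)\le\delta^{2/3}$ for all $j$. There are maps $P\mapsto u(P)\in[0,\|\nu\|]^N$ and $\hat x\mapsto F_t(\hat x)$, the latter computable in polynomial time on rational estimates, such that in Sub-problem 1, for all $t\le N-5D$:

**(a)** If $\hat x$ is near and $P$ is an $\eta$-best response to it, then
$$\sigma(F_t(\hat x)-\gamma)-\gamma\le u_t(P)\le\sigma(F_t(\hat x)+\gamma)+\gamma .$$
At every time, the probability of silence given silence so far is at least $1/6$.

**(b)** If also $\hat x'$ is an $\eta$-best response to $P$, then $\hat x'$ is near and $|F_t(\hat x')-(Ku(P))_t|\le\gamma$.

**(c)** From a rational $u\in[0,\|\nu\|]^N$ one can compute in polynomial time rational near estimates with $|F_t(\hat x)-(Ku)_t|\le\gamma$.

**(d)** For each $b$ in the support of $\nu$ there is a state $x_t^b$, reached by an explicit sequence of $t$ velocity pairs, with the following property. If $\hat x$ is near and $|F_t(\hat x)-b|\ge\gamma$, then $A_t(x_t^b)$ has the sign of $F_t(\hat x)-b$.

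**(e)** If $N=8D$, the estimates of every competitive solution are near.

The law is constructed in Appendix B and analyzed in Appendix C.

### B. One Particle That Is Hard for All Large Horizons

**Theorem III.4.** There are constants $\rho>0$ and $N_0$, and a finitely supported rational law $\mu^*$, with the following property. Let $c=125$, $N\ge N_0$ and $0\le\eta\le30^{-N}$. Adopt any competitive solutions of Sub-problems $2,\dots,N$, and run the procedure on Sub-problem 1 with any tie-breaking.

1. From some rational initial estimates, each within distance $1/100$ of dead reckoning, the procedure performs at least $2^{\rho N}$ iterations. Every policy it generates has conditional probability of silence at least $1/6$ at every time.
2. Given $N$, rational initial estimates and a sequence of velocity pairs, it is PSPACE-hard to decide whether the returned policy transmits at the state that this sequence reaches.

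Taking $N=\lfloor\log_{30}(1/\eta)\rfloor$ shows that this particle can also require $\Omega(\eta^{-\rho/5})$ iterations.

The proof passes through a model of computation in which a cell can set its own bits, but only its left neighbor can clear them.

**Definition III.5.** A *latch chain* is a pair of maps $\mathsf S:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^n$ and $\mathsf C:\{0,1\}^n\to\{0,1\}^n$. A *run* on $m$ cells satisfies, bitwise,
$$z_k(r+1)=\big(z_k(r)\vee\mathsf S(z_k(r),z_{k+1}(r))\big)\wedge\neg\,\mathsf C(z_{k-1}(r)),\qquad 1\le k\le m,$$
with $z_0=z_{m+1}=0$. The run is *closed* if $\mathsf S(z_m(r),\cdot)\equiv0$ for all $r$.

**Lemma III.6.** Let $f$ be a nearest-neighbor cellular automaton acting on words between two fixed end markers. There is a latch chain with the following property. From a non-empty word $w$ and an integer $a\ge1$ in unary, one can compute in polynomial time the start of a closed run on $a+|w|+1$ cells. This run reaches a final configuration, but not before step $2^a$. Designated bits of the final configuration spell $f^{2^a}(w)$.

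**Lemma III.7.** For every latch chain there are a lattice system with finitely supported $\nu$, a rational $\gamma\in(0,1)$ and an integer $T\ge1$ with the following property. Given the start of a closed run on $m$ cells and $N\ge(m+8)D$, one can compute in polynomial time a vector $u(0)$ and, for each bit of each cell, a site $t\le N-5D$ and an atom $b$ of $\nu$. On every $\gamma$-orbit from $u(0)$, and for every $i\ge0$,

- $(Ku(i))_t\ge b+2\gamma$ if the bit is $1$ in $z(\lceil(i+1)/T\rceil)$;
- $(Ku(i))_t\le b-2\gamma$ otherwise.

Both lemmas are proved in Appendix D.

*Proof of Theorem III.4:* Fix a deterministic Turing machine that decides a PSPACE-complete language within the space of its padded input and leaves the verdict in its first cell. Its configurations evolve by a cellular automaton $f$ that fixes halting configurations. Apply Lemma III.6, Lemma III.7 and Proposition III.3 in turn to obtain $\mu^*$. None of these objects depends on $N$. For large $N$ we have $30^{-N}\le\delta^425^{-N}$.

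Given $w$ and $a$, take $u(0)$ from Lemma III.7 and $\hat x^{(0)}$ from (c). By (a), (b) and induction, all iterates are near, the bound $1/6$ holds, and $u(i)=u(P^{(i)})$ defines a $\gamma$-orbit.

The procedure stops at some iteration $i$, by Proposition III.1. Then
$$J(P^{(i)},\hat x^{(i)})\le G(\hat x^{(i-1)})\le G(\hat x^{(i)})+\eta ,$$
so $P^{(i)}$ is an $\eta$-best response to $\hat x^{(i)}$. By (a) and (b), the sequence $u(0),\dots,u(i),u(i),u(i),\dots$ is also a $\gamma$-orbit. Lemma III.7, applied to this orbit, shows that $z(\lceil(i+1)/T\rceil)$ is already the final configuration. Hence $i+1\ge2^a$. Part 1 follows with $|w|=1$ and $a=\lfloor N/D\rfloor-10$.

For part 2, let $w$ be an initial configuration of the machine. Choose $a=O(|w|)$ so that $2^a$ exceeds the number of configurations, and take $N=\max\{N_0,(a+|w|+9)D\}$. Let $(t,b)$ belong to the bit that records acceptance. By Lemma III.7, (b) and (d), the returned policy is silent at $x_t^b$ exactly when the machine accepts. ∎

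## IV. Application to Arbitrary Design Algorithms

**Theorem IV.1.** The following problem is CLS-hard. The input is $N$ in unary, $\eta>0$ in binary, and a law $\mu$ that is a rational mixture of point masses and uniform distributions on segments, with a unique most probable pair. The cost is $c=125$. The task is to output rational estimates that belong to a competitive, $\eta$-person-by-person optimal solution of Sub-problem 1. This holds whichever competitive solutions are adopted for the other sub-problems, and randomized policies are allowed.

Solutions exist on our instances. Run the procedure from $x^\circ$, which is rational, with tolerance $\eta/2$. Take its next-to-last estimates, finely rounded if they differ from $x^\circ$.

We use the following result. For $f(s)=\frac12s^TQs+y^Ts$ with $Q$ symmetric, a point $s\in[0,1]^n$ is an *$\epsilon$-KKT point* if $\partial_if(s)\le\epsilon$ whenever $s_i>0$, and $\partial_if(s)\ge-\epsilon$ whenever $s_i<1$.

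**Theorem IV.2 ([9]).** Finding an $\epsilon$-KKT point, with $Q$, $y$ and $\epsilon>0$ given in binary, is CLS-complete.

*Proof of Theorem IV.1:* Rescale so that all entries of $Q$ and $y$ lie in $[-1,1]$. Put $t_i=4(i+2ni^2)+2$. The differences $t_l-t_i$ with $i<l$ are distinct multiples of $4$, since $(t_l-t_i)/4$ modulo $2n$ gives $l-i$, and this then gives $l+i$. Set
$$D=\max\{D_0,t_n\},\quad N=8D,\quad\lambda=D^{-8}/3,\quad\chi_i=\lambda\beta^{D-t_i},\quad U=5(n+1)/\lambda .$$
Let $\kappa_{t_l-t_i}=-\chi_lQ_{il}$ for $i<l$. Let $\kappa_\ell=0$ at the other multiples of $4$, and $\kappa_\ell=3\lambda$ at all remaining $\ell\le D$. For $l\ne i$, the coefficient of $u_{t_l}$ in $(Ku)_{t_i}$ is then $-\chi_iQ_{il}$.

Put $\bar u_t=U+\#\{i:t_i<t\}$ for $t\ge1$, and $b_i=(K\bar u)_{t_i}+\chi_iy_i$. Let $\nu$ consist of a mass $U$ at $-(U+n)$ and a uniform probability measure on each interval $I_i=[b_i,\,b_i+1+\chi_iQ_{ii}]$. Apply Proposition III.3, with $\gamma$ chosen below, and take $\eta=\delta^425^{-N}$.

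Let $(P,\hat x)$ be a solution of the required kind. By (e), $\hat x$ is near. Hence (a) and (b) apply with $\hat x'=\hat x$. Write $u=u(P)$.

By (b), $F_t\ge-\|\nu\|/2$. So (a) gives $U-\gamma\le u_t\le U+n$ for $t\le3D$. Consequently $|F_t-(K\bar u)_t|\le2n+3$ for $t\le2D$. Moreover, $(K\bar u)_t$ is within $2n$ of $U\sum_{\ell<t}\kappa_\ell$ plus a constant independent of $t$, where $\kappa_\ell=0$ for $\ell>D$.

Since $t_i\equiv2\pmod4$, this partial sum exceeds its value at $t_i$ by at least $2\lambda$ when $t>t_i$. It falls short by at least $2\lambda$ when $t<t_i$. As $2\lambda U=10(n+1)$, for $t\le 2D$ the number $F_t$ lies more than $1$ to the right of $I_i$ if $t>t_i$, and more than $1$ to its left if $t<t_i$.

Let $\Pi$ be the projection onto $[0,1]$, and compute
$$s_i=\Pi\Big(\frac{F_{t_i}-b_i}{1+\chi_iQ_{ii}}\Big).$$
By (a), $u_{t_i}=\bar u_{t_i}+s_i+O(\gamma)$, and $u_t=\bar u_t+O(\gamma)$ at all other $t\le2D$. Substituting in (b) gives
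$$s_i=\Pi\Big(s_i-\frac{\chi_i\,\partial_if(s)+O(\gamma)}{1+\chi_iQ_{ii}}\Big),$$
with an absolute implied constant. If $\gamma$ is a small constant multiple of $\lambda\beta^D\min\{\epsilon,1\}$, then $s$ is an $\epsilon$-KKT point. ∎

The hardness does not come from averaging over exponentially many trajectories. By Appendix C, a best response to near estimates transmits no later than the third deviation from the most probable velocity.

## Appendix

### A. Proof of Proposition III.1

The first bound holds because $0\le G\le c'_1$.

Put $v(P)=\min_{\hat x}J(P,\hat x)$. Then $G(\hat x^{(i)})\le v(P^{(i)})\le G(\hat x^{(i-1)})$. Suppose $P^{(i)}$ and $P^{(i')}$ agree on all reachable states, with $i'\ge i+2$. Then $G(\hat x^{(i)})\le G(\hat x^{(i'-1)})\le G(\hat x^{(i+1)})$, so the procedure has stopped by iteration $i+1$. Thus each of the finitely many policies occurs at most twice.

Each $d^2(x,\hat x_j)$ is affine in the vector in $\mathbb R^{5N}$ that lists all $\hat p_j,|\hat p_j|^2,\cos\hat\theta_j,\sin\hat\theta_j$. Fix the signs of the advantages at reachable states after time $j$. By (1), the at most $m^N$ advantages at time $j$ are then affine in this vector. By the standard bound for hyperplane arrangements, they have at most $(2m^N+1)^{5N}$ sign patterns. Hence at most $(2m^N+1)^{5N^2}$ policies occur. ∎

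### B. Construction of the Particle

Let $(r_+,s_+)=(\frac{14}5,\frac{48}5)$ and $(r_-,s_-)=(\frac{200}{29},\frac{210}{29})$. Both points have norm $10$. For $1\le h\le D$ put
$$\varepsilon_{h,\pm}=\frac{s_\pm-6}{h+1/2}\in(0,2.4],\qquad m_{h,\pm}(\ell)=(-r_\pm,\;6+\ell\varepsilon_{h,\pm}).$$
This point leaves the disc of radius $10$ between $\ell=h$ and $\ell=h+1$. Factoring the difference of squares gives
$$|m_{h,\pm}(\ell)|^2\le100-5/D\quad(1\le\ell\le h),\qquad|m_{h,\pm}(\ell)|^2\ge100+5/D\quad(\ell>h).\tag{3}$$

Given weights $q_{h,\pm}\ge0$ and a shift $\zeta$, define
$$a_0=(8+\zeta,6),\qquad a_\ell=\sum_{h\ge\ell,\,\pm}q_{h,\pm}\big(m_{h,\pm}(\ell)+(\zeta,0)\big)\quad(\ell\ge1),\qquad\Gamma_\ell=\sum_{i\ge0}\beta^ia_i\cdot a_{i+\ell},$$
$$\psi(\zeta)=100-|a_0|^2+\sum_{\ell=1}^D\beta^\ell\sum_{h\ge\ell,\,\pm}q_{h,\pm}\big(100-|m_{h,\pm}(\ell)+(\zeta,0)|^2\big).$$
Both $a_\ell$ and $\Gamma_\ell$ vanish for $\ell>D$.

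**Lemma B.1.** There are $q_{h,\pm}\in[0,D^{-5}]$ and $\zeta_*=O(D^{-4})$ such that $\psi(\zeta_*)=0$ and, at $\zeta=\zeta_*$, $\Gamma_\ell=\kappa_\ell\Gamma_0$ for $1\le\ell\le D$. They can be approximated in time polynomial in the input size and the number of bits required.

*Proof:* For $w\in\mathbb R^D$ put $q_{h,\pm}=(\pm w_h)^+$ and
$$\Lambda_\ell(w)=\sum_{h\ge\ell,\,\pm}q_{h,\pm}\,(8,6)\cdot m_{h,\pm}(\ell).$$
All Lipschitz constants below refer to the maximum norm.

For $\ell\le h$ we have $\pm(8,6)\cdot m_{h,\pm}(\ell)\ge11$. This product changes by at most $22/h$ when $\ell$ increases by one. So $\Lambda_\ell-\Lambda_{\ell+1}$ is an increasing piecewise linear function of $w_\ell$ with slopes at least $11$, plus $(22/h)$-Lipschitz functions of the $w_h$ with $h>\ell$. Back substitution shows that $\Lambda$ is a bijection.

If $\|\Lambda(w)-\Lambda(w')\|\le y$, then
$$|w_\ell-w'_\ell|\le y+2\sum_{h>\ell}\frac{|w_h-w_h'|}h .$$
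By induction, $\|w-w'\|\le y\prod_{h=2}^D(1+2/h)\le D^2y$. Thus $\Lambda^{-1}$ is $D^2$-Lipschitz.

Now restrict to $\|w\|\le D^{-5}$. On $[-1,1]$, the function $\psi$ and its derivative are within $O(D^{-4})$ of $-16\zeta-\zeta^2$ and its derivative. So $\psi$ has a unique root $\zeta(w)$ there. This root, the sums of weights, and the $a_\ell$ with $\ell\ge1$ all vanish at $w=0$ and are $O(D)$-Lipschitz. For $\ell\ge1$ we have $\Gamma_\ell=\Lambda_\ell+E_\ell$, where
$$E_\ell=(\zeta,0)\cdot a_\ell+8\zeta\sum_{h\ge\ell,\,\pm}q_{h,\pm}+\sum_{i\ge1}\beta^ia_i\cdot a_{i+\ell}.$$
Hence $\kappa_\ell\Gamma_0-E_\ell$ has size $O(D^{-8})$ and Lipschitz constant $O(D^{-3})$.

The map $w\mapsto\Lambda^{-1}(\kappa\Gamma_0-E)$ therefore has size $O(D^{-6})$ and Lipschitz constant $O(1/D)$. For $D\ge D_0$ it is a contraction of the ball. Its fixed point solves the equations, and iteration with rounding approximates it. ∎

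From here on, $O(\cdot)$ hides absolute constants. The letter $B$ denotes bounds that depend only on the lattice system and are at most exponential in a polynomial of its size. **They do not depend on $N$ or $\delta$.** We take $\delta$ to be a power of $1/8$ so small that the finitely many requirements of the form $B\delta^{1/3}\le\gamma$ below hold.

Round $q_{h,\pm}$ and $\zeta_*$ to within $\delta^2$, keeping the weights non-negative. The equations of Lemma B.1 then hold up to $O(B\delta^2)$. Evaluate $a_\ell$ and $\Gamma_\ell$ at these values, and put
$$L=\delta^{-2},\qquad\zeta(b)=\zeta_*-2\Gamma_0\delta b/\psi'(\zeta_*).$$
Then
$$\psi(\zeta(b))=-2\Gamma_0\delta b+O(B\delta^2)\quad\text{on the support of }\nu.\tag{4}$$

A *kick* $(w_1,w_2)$ is the velocity pair $(L+w_1,\,w_2/L)$. The law $\mu$ is as follows.

| Kick | Value | Probability |
|---|---|---|
| zero | $(0,0)$ | $\beta$ |
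| side | $(8+\zeta(b),\,6)$ | $\beta\delta\,\nu(db)$ |
| return | $(-8-r_\pm,\,-6+\varepsilon_{h,\pm})$ | $\beta q_{h,\pm}$ |
| far | $(30i,\,0)$, $1\le i\le8$ | equal shares of the remainder |

Side and return kicks have total probability at most $10^{-9}$. Each far kick has probability at most $1/10$. Dead reckoning is $x_j^\circ=((jL,0),0)$, and we start Sub-problem $k$ at $x^\circ_{k-1}$.

The *offset* of a state at time $j$ is $p_j-(jL,0)$. To first order, a kick adds $(w_1,w_2)$ to the offset at once and $(0,w_2)$ at every later step. Suppose there have been at most three non-zero kicks, all in the last $9D$ steps. Then the heading is $O(1/L)$, and Taylor's formula shows that this description has error $O(D/L)=O(B\delta^2)$.

We name three kinds of state.

- The *nominal* state $x_j^\circ$.
- The *excursion* $x_j^b$, reached from $x_{j-1}^\circ$ by a side kick. Its offset is $(8+\zeta(b),6)$.
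- The *drifter* of age $\ell\le8D$, reached from an excursion by a return kick and $\ell-1$ zero kicks. Its offset is $m_{h,\pm}(\ell)+(\zeta(b),0)$.

Call a state *distant* if its offset has squared norm at least $129$. Drifters of age $8D$ are distant. So is every other successor of a named state, unless it is itself named:

- A far kick gives a first coordinate above $23$.
- A return kick from the nominal state gives squared norm at least $10.8^2+3.6^2=129.6$.
- A zero or side kick from an excursion, a side kick from a drifter, or a zero kick from a drifter of age $8D$ gives a second coordinate of at least $12$.
- A return kick from a drifter gives a first coordinate below $-13$.

### C. Proof of Proposition III.3

Put $e_j=d(\hat x_j,x_j^\circ)$ and $\bar e_j=\min\{e_j,1/100\}$. Put
$$W_j=\mathbb E[A_j^+(x_j)\mid x_{j-1}=x^\circ_{j-1}],\qquad W_{N+1}=0.$$
Let $W_j^\circ$ be its value under dead reckoning. The first lemma controls arbitrary estimates, uniformly in $N$.

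**Lemma C.1.** For every $k\le N$ we have $W_k^\circ=25+O(B\delta)$. For arbitrary estimates, let $j_0$ be the first $j\ge k$ with $e_j>1/100$. If there is none, put $j_0=N+1$ and $\bar e_{N+1}=0$. Then
$$W_k-W_k^\circ\le B\delta^2-\frac1{20}\sum_{j=k}^{j_0}\beta^{j-k}\bar e_j^2.\tag{5}$$
In particular, a competitive solution has $0\le W_k^*-W_k^\circ\le B\delta^2$.

*Proof:* We use backward induction on $k$. The induction hypothesis gives $|g_j-100|\le10^{-7}$ for $k\le j<N$. Also $g_N=125$.

We first claim that, for all $j\ge k$ and all $x$,
$$A_j(x)\le125+10^{-6}-d^2(x,\hat x_j).\tag{6}$$
This is clear for $j=N$. Assume it for $j+1$. The nine successors of $x$ under zero and far kicks are at least $30$ apart, so at most one has positive advantage. The expectation in (1) is therefore at most $(\beta+10^{-9})(125+10^{-6})$, which proves (6).

If $e_j\le1/100$, then (6) gives $A_j\le-1$ at distant states, while $A_j(x_j^\circ)\ge99$. Hence
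$$W_j=\beta(g_j-e_j^2+W_{j+1})+\beta\delta\int A_j^+(x_j^b)\,\nu(db).\tag{7}$$
For dead reckoning this reads
$$W_k^\circ=25-\beta(W^*_{k+1}-W^\circ_{k+1})+\beta\delta\int A_k^+(x_k^b)\,\nu(db),\tag{8}$$
so $W_k^\circ=25+O(B\delta)$.

Let $Z_j$ be the supremum, over states, of the absolute difference between $A_j^+$ under $\hat x$ and under $x^\circ$. Always $Z_j\le126$. From any state, the successors with positive advantage under either sequence have probability at most $\frac15+\frac1{10}+10^{-9}<\frac13$. For $j<j_0$, a state with positive advantage under either sequence is within $13$ of both estimates. Thus $Z_j\le26e_j+Z_{j+1}/3$ for $j<j_0$, and
$$Z_j=O\Big(\sum_{l=j}^{j_0}3^{j-l}\bar e_l\Big).$$

Put $Y_j=W_j-W_j^\circ$. For $j<j_0$, (7) gives $Y_j\le\beta(Y_{j+1}-e_j^2)+\delta\|\nu\|Z_j$. If $j_0\le N$, then (6) and the separation of the nine successors give
$$W_{j_0}\le\max\{\beta(125+10^{-6}-10^{-4}),\,12.6\}+126\cdot10^{-9}.$$
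So $Y_{j_0}\le-10^{-5}=-\bar e_{j_0}^2/10$. Unrolling the recursion,
$$Y_k\le\sum_{j=k}^{j_0}\Big(-\tfrac1{10}5^{k-j}\bar e_j^2+O(\delta\|\nu\|)\,3^{k-j}\bar e_j\Big).$$
Complete the square using half of each negative term. The remainder is $O(\delta^2\|\nu\|^2)\sum_{i\ge0}(5/9)^i$. This proves (5), with a constant that does not grow during the induction. ∎

**Part (e).** For a competitive solution the left side of (5) is non-negative. With $N=8D$ we get $\bar e_j^2\le20\cdot5^{8D}B\delta^2<\delta^{4/3}$ for $j\le j_0$. Hence $j_0=N+1$ and the estimates are near.

**The sensing unit's response.** From now on $\hat x$ is near. Let $\xi_j$ be the offset of $\hat x_j$, and define
$$F_t(\hat x)=\frac1{\delta\Gamma_0}\sum_{\ell=0}^D\beta^\ell a_\ell\cdot\xi_{t+\ell}.$$

By Lemma C.1, $g_j=100+O(B\delta)$ for $j<N$. At a drifter, only the zero kick contributes to the expectation in (1). By (3), a drifter of age $\ell\le h$ has $A_j\ge4/D$. At greater ages, the term $g_j-d^2$ is at most $-4/D$ whenever $j<N$. So a drifter of age $h+1$ at a time $j\le N-D$ has $A_j\le-4/D+126\beta^D\le-3/D$.

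Thus, if the side kick occurred at a time $t\le N-3D$, silence is optimal for the drifter at ages $1,\dots,h$, and transmission is optimal at age $h+1$.

An excursion, or a drifter of age at most $h$, with first-order offset $y$ has distortion $|y|^2-2y\cdot\xi_j+O(B\delta^{4/3})$. Unrolling (1) and using (4), for $t\le N-3D$ we obtain
$$A_t(x_t^b)=2\Gamma_0\delta\,(F_t(\hat x)-b)+O\Big(B\delta^{4/3}+\max_{t\le j\le t+D}|g_j-100|\Big).\tag{9}$$

Apply (9) first to dead reckoning. It gives $A_t(x_t^b)=O(B\delta)$. Then (8) and Lemma C.1 give $g_{t-1}=100+O(B\delta^2)$ for $2\le t\le N-3D$. So for $t\le N-5D$ the error in (9) is $O(B\delta^{4/3})$. This proves **(d)**, and shows that $|A_t(x_t^b)|>\delta^2$ when $|F_t-b|\ge\gamma$.

**Part (a).** Let $S_j$ be the event of silence up to and including time $j$. Define
$$u_t(P)=\delta^{-1}\beta^{-t}\,\mathbb P\big(S_t,\text{ and the first non-zero kick is a side kick leading to }x_t\big).$$
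Let $P$ be an $\eta$-best response. Form $\tilde P$ by correcting its decisions wherever $|A_j|>\delta^2$. By (2), the two policies can be coupled so that they act identically outside an event of probability $\eta/\delta^2\le\delta^2\beta^{2N}$. Hence $|u_t(P)-u_t(\tilde P)|\le\delta$. By (9),
$$\sigma(F_t-\gamma)\le u_t(\tilde P)\le\sigma(F_t+\gamma).$$

Under $\tilde P$, the event $S_j$ consists of the nominal history, together with excursions and drifters that began in the last $8D$ steps. So $\mathbb P(S_j)=\beta^j(1+O(B\delta))$ under either policy. This proves (a).

**Parts (b) and (c).** The map $\iota(x)=(p,\sqrt2\cos\theta,\sqrt2\sin\theta)$ turns $d$ into Euclidean distance. Put $M_j=\mathbb E[\iota(x_j)-\iota(x_j^\circ)\mid S_j]$.

Under $\tilde P$, the description of $S_j$ shows that $M_j=O(B\delta)$ and that its last two coordinates are $O(B\delta^2)$. For $j\le N-3D$, the known lifetimes of the drifters show that its first two coordinates are
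$$\delta\sum_{t\le j}u_t(P)\,a_{j-t}+O(B\delta^2).\tag{10}$$
Every reachable state is within $O(N^2)$ of the nominal one. So passing from $\tilde P$ to $P$ changes $M_j$ by $O(N^2\beta^N\delta^2)=O(\delta^2)$.

Up to a constant,
$$J(P,\hat x')=\sum_j\mathbb P(S_j)\,\big|\iota(\hat x'_j)-\iota(x_j^\circ)-M_j\big|^2 .$$
Each squared norm can separately be made $O(B\delta^4)$, and $\mathbb P(S_j)\ge\beta^N/2$. An $\eta$-best response therefore has $\iota(\hat x_j')-\iota(x_j^\circ)=M_j+O(B\delta^2)$. In particular it is near. Substituting (10) into $F_t$ gives
$$F_t(\hat x')=u_t+\sum_{\ell=1}^D\frac{\Gamma_\ell}{\Gamma_0}\big(u_{t-\ell}+\beta^\ell u_{t+\ell}\big)+O(B\delta)=(Ku)_t+O(B\delta),$$
where $u=u(P)$. This proves (b).

For (c), take zero headings and offsets $\delta\sum_{t\le j}u_ta_{j-t}$, and repeat the last computation. ∎

### D. Proofs of Lemmas III.6 and III.7

*Proof of Lemma III.6:* Let $\Sigma$ be the alphabet, including the end markers $\vdash$ and $\dashv$. Write $f$ also for the local rule, and put $f(\cdot,\vdash,\cdot)=\,\vdash$. A cell has these fields:

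- a phase in $\{0,\dots,6\}$, written in unary;
- an output in $\Sigma$ and two messages in $\Sigma^2$, each stored with one bit per value and blank when all its bits are zero;
- an input, which is a subset of $\Sigma^2$.

A cell is *idle with symbol $x$* if its phase is $6$, its output is $x$ and its input is all of $\Sigma^2$. It is *called with $(x',x)$* if its input is $\{(x',x)\}$ and all its other bits are zero.

A cell with input $\{(x',x)\}$ acts as follows, where $y$ is the output of its right neighbor.

- **Phase 0.** It writes $f(x',x,y)$ as its output and $(x,y)$ as its first message, and advances.
- **Phase 1 or 4.** It advances. At the same time it clears every bit of its right neighbor, except the input bit named by its first or second message, respectively. It clears nothing if that message ends in $\dashv$.
- **Phase 2 or 5.** It waits until its right neighbor is in phase $6$. If it is in phase $2$ and $x=\,\vdash$, it then advances. Otherwise it moves to phase $6$ and fills its input.
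- **Phase 3.** It writes $(x,y)$ as its second message and advances.

In all other cases $\mathsf S=\mathsf C=0$. A cell only sets its own bits, and what it clears depends only on its own state. So this is a latch chain.

Lay out the word $\vdash^a w\dashv$. Let the first cell be called with $(\vdash,\vdash)$ and all the others be idle. The last cell never changes, so the run is closed.

Phases 1 and 4 turn an idle neighbor into a called one. By induction from the right, a call to the first cell of $w$ applies $f$ once to the word and leaves its cells idle. Each of the $a$ marker cells, when called, calls its right neighbor twice. Hence the first cell becomes idle after exactly $2^a$ applications of $f$, and nothing changes afterwards. ∎

*Proof of Lemma III.7:*

**Layout.** We divide the sites into periods, one per cell. A period contains, in this order:

1. $n$ receivers;
2. a clear-detector for each $\omega\in\{0,1\}^n$;
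3. a set-detector for each pair $(\omega,\omega')$;
4. $n$ latches, $n$ first integrators, $n$ relays and $n$ second integrators.

Number these *units* $\alpha=1,\dots,M$. Place unit $\alpha$ of period $k$ at the site $\Delta((k-1)2^{M+1}+2^\alpha)$, where $\Delta$ is a large integer. All other sites are empty. Put
$$D=3\Delta2^{M+1},\qquad p=D^8,\qquad H=2p^7+1,\qquad\gamma=\beta^D/(10p).$$

The distance from a unit to a later one with a different number determines both numbers and the difference of their periods. We may therefore *link* such a pair, in all periods at once, by setting $\kappa_\ell=\pm1/p$ at their distance. All other $\kappa_\ell$ are zero, and unlinked units do not interact. We use the following links. They are positive unless stated otherwise, and their lengths lie in $[\Delta,D]$.

- For each bit: latch → first integrator → relay → second integrator → receiver of the next period.
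- The receivers of period $k$ feed its clear-detectors. The receivers of periods $k-1$ and $k$ feed the set-detectors of period $k$. Such a link is negative where the detector's pattern has a $0$.
- Clear-detector $\omega$ has a negative link to each latch of its period whose bit in $\mathsf C(\omega)$ is $1$.
- A latch of period $k$ is linked to set-detector $(\omega,\omega')$ of period $k+2$ if its bit in $\mathsf S(\omega,\omega')$ is $1$.

**The measure.** Call $(Ku)_t$ the *field* at $t$. Consider the periodic sequence on $\mathbb Z$ that equals $4\alpha H$ at units numbered $\alpha$ and $0$ at empty sites. Let $f_\alpha$ be its field at unit $\alpha$. Give $\nu$ the following atoms for each $\alpha$.

| Unit | Total mass $\pi_\alpha$ | Location minus $f_\alpha$ |
|---|---|---|
| latch | $2p$ | $\beta^D/(2p)$ |
| integrator | $H$ | unit masses at $\frac32,\frac52,\dots,H+\frac12$ |
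| relay | $2p$ | $(H/p+\pi_\alpha)/2$ |
| receiver | $2p^5$ | $(H/p+\pi_\alpha)/2$ |
| detector whose pattern has $n_1$ ones | $2p^3$ | $(2n_1-1)p^4$ |

Add an atom at each $(4\alpha-1)H$, with the mass that brings $\sigma$ to $4\alpha H$.

For large $\Delta$, a field differs from the value at its site by at most $2D^{-7}(4M+1)H\le H/4$. So the atoms of unit $\alpha$ lie strictly between $(4\alpha-1)H$ and $(4\alpha+3)H$. It also follows that, at sites $t\le N-5D$, every $\gamma$-orbit preserves two properties: an empty site is within $\gamma$ of $0$, and unit $\alpha$ is within $\gamma$ of $[4\alpha H,4\alpha H+\pi_\alpha]$. Call $u_t-4\alpha H$ the *level* of the unit. The levels $0$ and $\pi_\alpha$ are *off* and *on*.

**Local rules.** We track the units of periods $1,\dots,m$, the receivers and set-detectors of period $m+1$, and the set-detectors of period $m+2$ that are linked to latches. We do not track the set-detectors of periods 1 and 2. Since $N\ge(m+8)D$, all sites that interact with tracked units are at most $N-5D$.

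First ignore errors of size $\gamma$. The levels of later units contribute at most $\beta^\Delta H$ to a field. This is below $1/(4p)$ for large $\Delta$, because $p$ and $H$ are polynomial in $\Delta$. The table then gives these rules.

- An integrator at level $l$, whose input is $e\in\{0,1\}$, has field within $1/(4p)$ of $f_\alpha+l+2e$. Its next level is $l+2e-1$, clipped to $[0,H]$.
- A relay or receiver turns on when its integrator is above $(H+p\pi_\alpha)/2$, and off when it is below $(H-p\pi_\alpha)/2$. Both numbers are half-integers in $(0,H)$.
- A detector is on next exactly when its receivers match its pattern. A mismatch lowers its field by $2p^4$, while its own level and the latches add at most $2p^3+2n$.
- A latch is off next if a linked clear-detector is on. Otherwise it is on next exactly when it is already on, or its first integrator has positive level, or a linked set-detector is on. Each of these raises its field by at least $\beta^D/p$, and without them the field is exactly $f_\alpha$.

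In every case the field is at least $5\gamma$ from all atoms. Errors of $\gamma$ in the levels move a field by at most $2\gamma$. So the rules hold on every $\gamma$-orbit, with level errors that stay at most $\gamma$.

The receivers of period 1 lack a positive input and stay off, in agreement with $z_0=0$. Untracked units affect tracked ones in only two ways. They contribute the small terms above to units other than latches, and the receivers of period $m+2$ feed the set-detectors of that period.

**Timing.** Let $u(0)$ place $z(0)$ in the latches. Let each tracked integrator, relay and receiver agree with the latch that feeds it, and let each tracked detector agree with its receivers. Give all other units level $0$. Regard the latches as having held $z(0)$ at all earlier steps.

Suppose the input of an integrator changes only at intervals of at least $H$ steps. Then the following relay or receiver reproduces that input with delay $(H+p\pi_\alpha+3)/2>H/2$, in both directions. Let $T$ be the sum of the two delays plus $2$, so that $T>H+2$.

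We show by induction that the latches hold $z(r)$ at all steps $i$ with $(r-1)T<i\le rT$. The latch values at step $i+1$ are computed from detectors that report the latch values at step $i+1-T$. During block $r+1$, the latches of cell $k$ therefore receive the constant signals $\mathsf C(z_{k-1}(r))$ and $\mathsf S(z_k(r),z_{k+1}(r))$.

For $k=m$, closedness means that every linked set-detector has a mismatch in the first half of its pattern. It is therefore off, whatever the levels of the untracked receivers.

A cleared latch is off throughout block $r+1$. An uncleared latch that was on stays on. An uncleared latch that was off has a first integrator at level $0$ by the end of block $r$, so it takes the value of its set signal throughout block $r+1$. This is the rule of Definition III.5.

Finally, associate with each bit the site and the atom of its latch. The field there lies at least $3\gamma$ from the atom, on the side given by the latch's next value. ∎
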